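# When can each agent choose its own funnel? Prescribed performance control of double integrators without a handshake

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed performance control of a network of double integrators is studied when each agent sets its own bound (funnel) on the distances to its neighbors, as the deadline controller of Yu and Dimarogonas allows. For funnels that keep a fixed order, we show that the controller maintains all bounds from all admissible initial states if and only if every admissible placement of the agents with wider funnels extends to the other agents. The damping gains play no role. With one active agent and pairwise distinct funnels, this means that the active agent has the widest funnel, the wider neighbors of each agent form a clique, and a weighted Jung inequality holds. Such funnels exist exactly on chordal graphs. With repeated funnels the question is coNP-hard, already in the plane with two widths. Under a strict form of the condition, almost every solution also survives a transversal meeting of funnels. An example shows that the original guarantee fails without an additional hypothesis.

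## I. INTRODUCTION

Prescribed performance control (PPC) [1] and funnel control [2] keep an error below a time-varying bound by a feedback that grows without limit near that bound. Yu and Dimarogonas [3] used this mechanism to bring double integrators to a target before a deadline, when only some of them, the active agents, know the target. A version with dynamically activated tasks appeared in [4]; our remarks concern the 2018 text only. In [3], the bound on the distance between neighbors belongs to the agent and not to the edge. The two ends of an edge may therefore enforce different bounds and pull on each other with different forces. Which choices of these bounds work?

Other edge-wise designs assign one function to each edge. In [5], second-order consensus was obtained in this way under a condition on the damping gains. In [6], agents of relative degree one were treated on arbitrary connected graphs, and the common funnel is negotiated by a handshake. In [7], higher-order agents were treated on trees and minimally rigid graphs, again with symmetric funnels. Agent-dependent funnels occur in [8], but they bound the sum of an agent's relative errors and not each distance. Necessary and sufficient graph conditions were given in [9] for a different problem, in which first-order followers use a linear protocol. We know of no criterion for unequal funnels on an edge. Theorem 1 of [3] asserts that none is needed, but its proof pairs the two ends of each edge as if their funnels agreed, and Section V gives a counterexample.

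The contributions are as follows:

i) for funnels with a fixed order, a necessary and sufficient condition is obtained for any connected graph, dimension, nonempty set of active agents and nonnegative gains;

ii) for one active agent and distinct funnels, the condition is solved in closed form;

iii) for repeated funnels, deciding it is shown to be coNP-hard in the plane;

iv) under a strict form of the condition, funnels that meet transversally are covered for almost every initial state.

The condition is related to constraint consistence of directed formations [10] and to backtrack-free orderings of constraint networks [11], both of which are static notions. The proofs use a position-velocity cross term as in [3], [5], an interior-point estimate familiar from impact dynamics [12], an equilibrium stress [13], and a volume argument in the manner of Saari [14].

Section II collects preliminaries and Section III states the problem. The results are in Section IV, followed by examples in Section V and conclusions in Section VI. Proofs are given in the Appendix.

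## II. PRELIMINARIES

### A. Notation

The Euclidean norm is $\|\cdot\|$. For points $x_i\in\mathbb R^n$ we write $x_{ij}=x_i-x_j$, and $x_{\mathcal S}$ is the stack vector of the $x_i$ with $i\in\mathcal S$. The radius of the smallest closed ball containing a finite set $X$ is $\operatorname{rad}X$.

### B. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with neighbor sets $\mathcal N_i$. It is *chordal* if every cycle of length at least four has a chord. An ordering of the nodes is *simplicial* if the earlier neighbors of each node form a clique. Such an ordering exists if and only if $\mathcal G$ is chordal, and its first node can then be prescribed. A given ordering can be tested in linear time [15].

### C. Enclosing balls

The center of the smallest ball containing $p_1,\dots,p_q\in\mathbb R^n$ is a convex combination $\sum\lambda_ap_a$ of at most $n+1$ of the points on its boundary [16]. For these weights,

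$$\operatorname{rad}\{p_1,\dots,p_q\}^2=\sum_{a<b}\lambda_a\lambda_b\|p_a-p_b\|^2. \tag{1}$$

This gives Jung's theorem: the radius is at most $\sqrt{n/(2n+2)}$ times the diameter. We need a weighted version; see [17] for related extremal problems. Given $\ell_2\ge\dots\ge\ell_q>0$, put $\rho_1=0$ and

$$\rho_b=\begin{cases}\dfrac{\ell_b^2}{2\sqrt{\ell_b^2-\rho_{b-1}^2}}, & \ell_b^2>2\rho_{b-1}^2,\\[2mm] \rho_{b-1}, &\text{otherwise.}\end{cases} \tag{2}$$

Define $J_n(\ell_2,\dots,\ell_q)=\rho_{\min\{q,n+1\}}$.

**Lemma 1.** If $p_1,\dots,p_q\in\mathbb R^n$ satisfy $\|p_a-p_b\|\le\ell_b$ for all $a<b$, then their radius is at most $J_n(\ell_2,\dots,\ell_q)$. For some $s\le q$, there are points $p_1,\dots,p_s\in\mathbb R^n$ that satisfy these inequalities and have exactly this radius.

In particular, $J_n<\ell_2/\sqrt2$ by Jung's theorem.

## III. PROBLEM FORMULATION

### A. Agent dynamics

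The agents obey

$$\dot x_i=v_i,\qquad \dot v_i=u_i+d_i(t),\qquad i\in\mathcal V, \tag{3}$$

where $x_i,v_i\in\mathbb R^n$ and the disturbances $d_i$ are bounded and measurable. The set $\mathbf I$ of active agents is nonempty. The center of the target is taken as the origin and treated as an additional node $\star$ with $x_\star=0$. Put $\mathcal N_i^+=\mathcal N_i\cup\{\star\}$ for $i\in\mathbf I$, and $\mathcal N_i^+=\mathcal N_i$ otherwise.

### B. Performance specifications

For each $j\in\mathcal N_i^+$, agent $i$ has a *funnel* $\gamma_{ij}$, which is a positive $C^1$ function on $[0,T)$, $T\le\infty$. We also write $\beta_i=\gamma_{i\star}$. The bounds to be maintained are

$$\xi_{ij}:=\|x_{ij}\|/\gamma_{ij}(t)<1,\qquad i\in\mathcal V,\ j\in\mathcal N_i^+. \tag{4}$$

They define an open, bounded, convex and symmetric set $\Omega(t)\subset\mathbb R^{nN}$. The control law is

$$u_i=-\sum_{j\in\mathcal N_i^+}\frac{U'(\xi_{ij})}{\gamma_{ij}}\,\mathbf n_{ij}-K_iv_i,\qquad U(s)=\tfrac12\ln^2\frac1{1-s}, \tag{5}$$

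where $\mathbf n_{ij}=x_{ij}/\|x_{ij}\|$ and $K_i\ge0$. The summands are called *barrier terms*. They are set to zero at $x_{ij}=0$ and are then $C^1$ in $x$.

The funnels are *agent-wise* if $\gamma_{ij}=\gamma_i$ for all $j\in\mathcal N_i$. In that case (5) is the controller of [3, Theorem 1]. The lower bounds on the tracking error in [3, Theorem 2] are not considered here.

**Assumption 1.** There is a partition $\mathcal C_1,\dots,\mathcal C_m$ of $\mathcal V$ such that, for neighbors $i\in\mathcal C_k$ and $j\in\mathcal C_l$, one has $\gamma_{ij}\equiv\gamma_{ji}$ if $k=l$, and $\gamma_{ij}<\gamma_{ji}$ on $[0,T)$ if $k>l$.

Agent-wise funnels satisfy Assumption 1 if any two of them are either identical or never equal on $[0,T)$. The classes are then the groups of agents with identical funnels, listed from the widest to the narrowest. Symmetric funnels correspond to $m=1$.

**Definition 1.** A solution of (3), (5) *fails* if it cannot be continued within (4) to all times before $T$. The funnels are *safe* if no solution fails, for any initial time $t_0\in[0,T)$, position $x(t_0)\in\Omega(t_0)$, velocity $v(t_0)$ and disturbance.

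Along a failing solution, some $\xi_{ij}$ has upper limit 1 at a time before $T$. Otherwise the barrier terms and the velocities would stay bounded.

**Problem 1.** Given $\mathcal G$, $\mathbf I$, $n$ and the gains, determine which funnels are safe.

## IV. SOLUTION

We first reduce safety to a geometric condition, and then analyze that condition for agent-wise funnels.

### A. A criterion for safety

Let $\mathcal S_k=\mathcal C_1\cup\dots\cup\mathcal C_k$. Let $\Omega_k(t)$ be the set of placements $x_{\mathcal S_k}$ that satisfy the bounds (4) involving only $\mathcal S_k\cup\{\star\}$. Let $\mathcal A_k$ be the set of pairs $(i,j)$ with $i\in\mathcal C_k$ and $j\in\mathcal N_i^+\cap(\mathcal S_k\cup\{\star\})$, where an edge inside $\mathcal C_k$ is listed once. By Assumption 1, $\Omega_k(t)$ is defined by the bounds indexed by $\mathcal A_1\cup\dots\cup\mathcal A_k$.

**Definition 2.** The *extension property* holds at time $t$ if, for every $k<m$, every point of $\Omega_k(t)$ is the restriction of a point of $\Omega_{k+1}(t)$.

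**Theorem 1.** Suppose Assumption 1 holds, and fix any gains $K_i\ge0$. Then:

i) the funnels are safe if and only if the extension property holds at every $t\in[0,T)$;

ii) if it is violated at $t_0$, then the undisturbed system fails for a nonempty open set of initial states at $t_0$;

iii) if, in addition, all funnels have negative derivative at $t_0$, then there is a position from which the undisturbed system, started at rest at $t_0$, fails for every choice of gains.

**Remark 1.** The proof of necessity applies to every feedback $u_i(t,x,v_i)$ that is continuous wherever the bounds of agent $i$ itself hold. Under Assumption 1, if any such feedback maintains (4) from all initial states, then so does (5), even with $K_i=0$.

The order in Assumption 1 matters. If the narrower ends of the edges are arranged cyclically, the agents can gain unbounded energy although there is no geometric obstruction.

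**Proposition 1.** Let $n=2$, and let $\mathcal G$ be a triangle of active agents with equal gains. Take $\beta_i=1$, $\gamma_{i,i+1}=1$ and $\gamma_{i+1,i}=1+\epsilon$, with indices modulo 3 and any $\epsilon>0$. Every admissible placement of any subset of the agents extends to all of them, but the funnels are not safe.

### B. Agent-wise funnels

*1) Distinct funnels:* Number the agents so that $\gamma_1>\dots>\gamma_N$ on $[0,T)$. Write the set of wider neighbors of agent $i$ as

$$Q_i=\{j\in\mathcal N_i:j<i\}=\{j_1<\dots<j_q\}.$$

Put $R_i(t)=J_n(\gamma_{j_2}(t),\dots,\gamma_{j_q}(t))$, with $R_i=0$ if $q\le1$.

**Theorem 2.** Suppose that $\gamma_1>\dots>\gamma_N$ on $[0,T)$ and that exactly one agent is active. The funnels are safe if and only if the following conditions hold:

C1: the active agent is agent 1;

C2: every $Q_i$ is a clique;

C3: $\gamma_i(t)\ge R_i(t)$ for all $i$ and all $t\in[0,T)$.

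At a given time, C1–C3 can be checked with $O(N+|\mathcal E|)$ arithmetic operations. Condition C2 says that the numbering is simplicial, and C3 is automatic if $\gamma_N\ge\gamma_1/\sqrt2$. Section II-B therefore gives the following.

**Corollary 1.** With one active agent, wherever it is located, safe agent-wise funnels that are pairwise distinct at all times exist if and only if $\mathcal G$ is chordal.

*2) Repeated funnels:* When several agents share a funnel, there is no polynomial-time test in general, unless P = NP.

**Theorem 3.** Deciding safety is coNP-hard, even for $n=2$, one active agent, and constant agent-wise funnels that take only two rational values.

### C. Funnels that meet

When two funnels approach each other, the barrier term at the wider end of an edge is no longer bounded in advance. The next result treats such a meeting at time $T$.

**Theorem 4.** Let $T<\infty$. Suppose that Assumption 1 and the extension property hold on $[0,T)$, and that:

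a) the funnels are positive and $C^1$ on $[0,T]$, and there is $a>0$ with $\gamma_{ji}(t)-\gamma_{ij}(t)\ge a(T-t)$ whenever $i$ is in a later class than its neighbor $j$;

b) for $k\ge2$, every point of the closure of $\Omega_{k-1}(T)$ extends to $\mathcal C_k$ so that $\|x_{ij}\|<\gamma_{ij}(T)$ for all $(i,j)\in\mathcal A_k$.

Fix the gains, the initial time and the disturbance. Then, for Lebesgue almost every initial state, the input is bounded and the state converges as $t\to T$ to a point of $\Omega(T)\times\mathbb R^{nN}$.

**Remark 2.** Under C1 and C2, Lemma 1 gives b) whenever $\gamma_i(T)>R_i(T)$ for all $i$. A solution that reaches $\Omega(T)$ continues for a short time if the funnels do, and the flow preserves null sets. Hence almost every solution passes finitely many crossings, provided the hypotheses hold between them for the order then in force. We do not claim that the exceptional set is empty.

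### D. Tasks with a deadline

For a target of radius $r$ and a deadline $T$, the funnels of [3, Theorem 1] have the form

$$\gamma_i(t)=\gamma_i(0)^{1-t/T}\,\bar\gamma^{\,t/T},\qquad \beta_i(t)=\beta_i(0)^{1-t/T}\,\bar\beta^{\,t/T}, \tag{6}$$

where $\gamma_i(0)>\bar\gamma$, $\beta_i(0)>\bar\beta$ and $\bar\beta+(N-1)\bar\gamma\le r$. The $\gamma_i$ keep their order on $[0,T)$ and all meet at the deadline.

**Corollary 2.** Consider (6) with one active agent.

i) The funnels are safe on $[0,T)$ if and only if the extension property holds at $t=0$. If it does not, some undisturbed motion that starts at rest at $t=0$ fails for all gains.

ii) If $\mathcal G$ is a tree, rooted at the active agent, the funnels are safe if and only if no agent has a wider funnel than its parent.

iii) If the funnels are safe, Theorem 4 applies. Almost every solution then has a bounded input and has all agents in the target at time $T$.

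**Remark 3.** The design can be repaired on every connected graph and for any nonempty $\mathbf I$. In (6), replace $\gamma_i(0)$ on each edge by $\gamma_{ij}(0)=\|x_{ij}(0)\|+2\bar\gamma$. Both ends can compute this value without messages if their distance measurements agree exactly. Then $m=1$, and Theorem 1 applies on $[0,\infty)$. The deadline is met for all initial velocities, bounded disturbances and gains $K_i\ge0$, so the lower bound on the gains in [3] is not needed for this purpose.

## V. EXAMPLES

*Example 1.* Consider the first task in the simulation of [3], in the coordinates used there. The graph is the path 1–2–3–4, agent 1 is active, and the agents start at rest anywhere in $[0,2]^2$, with no disturbance. The target has center $c=(10,8)$ and radius 1, and $T=5$. Choose

$$\bar\beta=\tfrac12,\quad \bar\gamma=\tfrac16,\quad \beta_1(0)=13,\quad \gamma_1(0)=\gamma_2(0)=\gamma_3(0)=3,\quad \gamma_4(0)=12.$$

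With large gains, all hypotheses of [3, Theorem 1] hold.

Suppose that the bounds were maintained up to $t=2.5$. Then $\|x_4(2.5)-c\|<\sqrt{6.5}+3/\sqrt2<4.7$. Since $\|x_4(0)-c\|\ge10$, agent 4 has moved by more than $5.3$. On $[0,2.5]$, however, $\xi_{43}<\gamma_3/\gamma_4\le1/2$ and $\gamma_4\ge\sqrt2$. The barrier term of agent 4 thus has norm at most $U'(1/2)/\sqrt2<1$. For every $K_4\ge0$ this gives $\|v_4(t)\|\le t$, and a displacement of at most $3.125$. The solution therefore fails for every initial position in the box and all gains.

By Corollary 2, exactly one of the 24 orderings of four distinct funnels of the form (6) is safe on this graph.

*Example 2.* Take the complete graph on four nodes, with agent 1 active and constant funnels $(1.1,\,1,\,0.9,\,0.52)$. Then $R_3=0.5$. For $n=1$ one has $R_4=0.5$, while for $n\ge2$ one has $R_4=0.81/(2\sqrt{0.56})>0.54$. These funnels are safe on the line and unsafe in the plane.

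## VI. CONCLUSIONS

For funnels with a fixed order, safety of the controller (5) was shown to be equivalent to an extension property of the admissible placements. With one active agent, the property has a closed form for distinct funnels and is coNP-hard to decide for repeated ones. Lower bounds on distances, and a full criterion for cyclic arrangements such as that of Proposition 1, are left for future work.

## APPENDIX

The letter $C$ denotes constants that are independent of $t$ and may change from line to line.

### Proof of Lemma 1

Let $M_b$ be the maximum of $\sum_{a<a'\le b}\lambda_a\lambda_{a'}\ell_{a'}^2$ over probability vectors $(\lambda_1,\dots,\lambda_b)$. Separating $\mu=\lambda_b$ gives $M_1=0$ and

$$M_b=\max_{0\le\mu\le1}\big[(1-\mu)^2M_{b-1}+\mu(1-\mu)\ell_b^2\big].$$

This maximum is $\ell_b^4/(4(\ell_b^2-M_{b-1}))$ if $\ell_b^2>2M_{b-1}$, and $M_{b-1}$ otherwise. Hence $M_b=\rho_b^2$. In (1), renumber the at most $n+1$ points of positive weight as $1,2,\dots$, keeping their order. Their distance bounds remain valid because the $\ell_b$ are nonincreasing. This proves the upper bound.

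Once the second case of (2) occurs, it persists. Let $s\le\min\{q,n+1\}$ be the last index in this range at which the first case occurs. We construct $p_1,\dots,p_s$ inductively. Suppose that $p_1,\dots,p_{b-1}$ lie at distance $\rho_{b-1}$ from a point $o$ of their convex hull. Since $b\le n+1$, there is a unit vector $e$ orthogonal to their affine hull. Put

$$h=\sqrt{\ell_b^2-\rho_{b-1}^2},\qquad p_b=o+he,\qquad o'=o+\frac{h^2-\rho_{b-1}^2}{2h}\,e.$$

Then $\|p_a-p_b\|=\ell_b$ for $a<b$. Since $h>\rho_{b-1}$, the point $o'$ lies between $o$ and $p_b$. Its distance to each of the $b$ points is $\ell_b^2/(2h)=\rho_b$. Finally, points at a common distance $\rho_s$ from a point of their convex hull have radius $\rho_s$. $\square$

### Proof of Theorem 1

If a neighbor $j$ of $i$ belongs to a later class, then (4) implies

$$\xi_{ij}<\gamma_{ji}/\gamma_{ij}<1. \tag{7}$$

The corresponding barrier term of agent $i$ is therefore bounded on compact subintervals of $[0,T)$, uniformly over all solutions.

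*Sufficiency.* Consider a solution on $[t_0,\omega)$ with $\omega<T$. Its positions are bounded by (4). We prove by induction on $k$ that the velocities in $\mathcal C_k$ are bounded and that the $\xi_{ij}$, $(i,j)\in\mathcal A_k$, stay away from 1.

Suppose this holds for the earlier classes. Then $x_{\mathcal S_{k-1}}(t)$ converges to a point of $\Omega_{k-1}(\omega)$. Extend this point to $\Omega_k(\omega)$ by constant positions $p_i$, $i\in\mathcal C_k$. For $k=1$, take $p_i=0$. Put $p_j=x_j(t)$ for $j\in\mathcal S_{k-1}\cup\{\star\}$. There is $\eta\in(0,1/2)$ such that, for $t$ close to $\omega$,

$$\|p_{ij}\|\le(1-2\eta)\gamma_{ij}(t),\qquad (i,j)\in\mathcal A_k. \tag{8}$$

Write $\nu=v_{\mathcal C_k}$ and $w=v_{\mathcal S_{k-1}}$, with $w=0$ if $k=1$. For $i\in\mathcal C_k$, let $g_i$ be the sum of $d_i$ and the contributions to $u_i$ of the neighbors in later classes. Define

$$E=\tfrac12\|\nu\|^2+\sum_{\mathcal A_k}U(\xi_{ij}),\qquad W=\sum_{i\in\mathcal C_k}(x_i-p_i)^Tv_i,\qquad \Phi=\sum_{\mathcal A_k}U'(\xi_{ij}).$$

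The funnels inside $\mathcal C_k$ are symmetric, so $\dot v_i=-\nabla_{x_i}E-K_iv_i+g_i$ for $i\in\mathcal C_k$. In $\dot E$, the terms containing $\nabla_{x_i}E$ cancel. The remaining terms with a factor $U'$ come from $\dot\gamma_{ij}$ and from the motion of $\mathcal S_{k-1}$. Hence

$$\dot E\le\|\nu\|\|g\|+C(1+\|w\|)\Phi. \tag{9}$$

Moreover,

$$\dot W=\|\nu\|^2+\sum_{i\in\mathcal C_k}(x_i-p_i)^T(g_i-K_iv_i)-\sum_{\mathcal A_k}U'(\xi_{ij})\frac{\mathbf n_{ij}^T(x_{ij}-p_{ij})}{\gamma_{ij}}.$$

By (8), the last fraction is at least $\xi_{ij}-1+2\eta$. Since $U'$ is nonnegative and increasing,

$$U'(s)(s-1+2\eta)\ge\eta U'(s)-U'(1-\eta),\qquad 0\le s<1.$$

It follows that

$$\dot W\le C(1+\|\nu\|^2+\|g\|)-\eta\Phi,\qquad |W|\le C\|\nu\|. \tag{10}$$

Here $w$ is bounded by induction and $g$ is bounded by (7). Let $V=E+\lambda W+\mu$. Choose $\lambda>0$ so large that the total coefficient of $\Phi$ from (9) and (10) is nonpositive. Then choose $\mu$ so large that $V\ge1+E/2$. We obtain

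$$\dot V\le C(1+\|\nu\|^2)\le CV.$$

Thus $E$ is bounded on $[t_0,\omega)$, which completes the induction. Together with (7), this keeps the solution in a compact subset of the domain of (5), so it continues past $\omega$.

*Necessity.* Suppose that some point of $\Omega_k(t_0)$ does not extend, and write $\mathcal S=\mathcal S_k$. The projection $P$ of $\Omega(t_0)$ onto the coordinates of $\mathcal S$ is the open unit ball of a norm $\|\cdot\|_P$. The convex set $\Omega_k(t_0)$ contains the origin and is not contained in $P$. Hence it contains a point $z$ with $\|z\|_P=1$.

Choose $\lambda>a>\max_{i,j}\dot\gamma_{ij}(t_0)/\gamma_{ij}(t_0)$. For small $h>0$ one has $\Omega(t_0+h)\subseteq(1+ah)\Omega(t_0)$. Every solution that exists at $t_0+h$ therefore satisfies

$$\|x_{\mathcal S}(t_0+h)\|_P<1+ah. \tag{11}$$

For $\theta\in(0,1)$, choose $x^\theta\in\Omega(t_0)$ with $x^\theta_{\mathcal S}=\theta z$. Start from position $x^\theta$ and velocity $\lambda x^\theta$, with $d=0$. By (7) and $z\in\Omega_k(t_0)$, all barrier terms of the agents in $\mathcal S$ are bounded while $(t,x_{\mathcal S})$ is near $(t_0,z)$. Hence there are $h_0>0$ and $C$, independent of $\theta$ near 1, such that

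$$\|x_{\mathcal S}(t_0+h)\|_P\ge\theta(1+\lambda h)-Ch^2,\qquad 0\le h\le h_0,$$

as long as the solution exists. Fix a small $h$ with $(\lambda-a)h>Ch^2$, and then take $\theta$ close to 1. The right-hand side exceeds $1+ah$, so the solution fails by (11). The inequality is strict, and the same estimate applies to nearby initial states. This proves i) and ii).

If all funnel derivatives are negative at $t_0$, take $\lambda=0$. An agent that starts at rest under a total barrier force of norm at most $F$ has $\|v_i(t_0+h)\|\le Fh$ for every $K_i\ge0$. Thus $h$ and $\theta$ can be chosen independently of the gains, which proves iii). $\square$

### Proof of Proposition 1

A placement is extended by putting each missing agent at the position of an agent already placed.

Identify $\mathbb R^2$ with $\mathbb C$ and take $d=0$. By symmetry, there are solutions $x_k=e^{2\pi\mathrm ik/3}z$ with any initial data satisfying $\sqrt3|z|<1$. Along them, $\xi_{k\star}<1/\sqrt3$ and $\xi_{k+1,k}<1/(1+\epsilon)$, while $\mathbf n_{k,k+1}=e^{-\mathrm i\pi/6}x_k/|z|$. Hence

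$$\ddot z=-F(t)e^{-\mathrm i\pi/6}z-K\dot z+b(t),$$

where $F$ is real and $|b|\le B$, with $B$ independent of the solution. Put $Z=\operatorname{Im}(e^{\mathrm i\pi/6}\bar z\dot z)$. The term with $F$ does not contribute to $\dot Z$, and $|\dot z|^2\ge3Z^2$. Therefore

$$\dot Z\ge\tfrac12|\dot z|^2-KZ-B\ge\tfrac32Z^2-KZ-B.$$

For large $Z(0)$, this forces failure in an arbitrarily short time. $\square$

### Proof of Theorem 2

By Theorem 1, it suffices to characterize the extension property at a fixed time. If agent 1 is not active, then $\Omega_1=\mathbb R^n$ while $\Omega$ is bounded, so the property is violated. Assume C1. Any placement can be translated so that $x_1=0$, and hence only the edge bounds matter. A placement of the agents $1,\dots,i-1$ extends to agent $i$ exactly when $Q_i$ is empty or

$$\operatorname{rad}\{x_j:j\in Q_i\}<\gamma_i. \tag{12}$$

Suppose C2 and C3 hold. Every admissible placement satisfies $\|x_{j_a}-x_{j_b}\|\le\theta\gamma_{j_b}$ for $a<b$, with some $\theta<1$. By Lemma 1, the radius in (12) is at most $\theta R_i<\gamma_i$.

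Conversely, suppose the extension property holds. If $j,l\in Q_i$ are distinct and not adjacent, put $x_j=\gamma_ie$ and $x_l=-\gamma_ie$ for a unit vector $e$. Put all other agents before $i$ at the origin. Every edge among these agents has length at most $\gamma_i$, so the edge bounds hold, but (12) does not. This proves C2.

If $\gamma_i<R_i$, choose $\theta<1$ with $\theta R_i\ge\gamma_i$. Take the points $p_1,\dots,p_s$ of Lemma 1 for $\ell_b=\gamma_{j_b}$. For each agent $l\le j_s$, let $a(l)$ be the least $a$ with $j_a\ge l$, and put $x_l=\theta p_{a(l)}$. For $l<l'\le j_s$,

$$\|x_l-x_{l'}\|\le\theta\gamma_{j_{a(l')}}<\gamma_{l'},$$

so the edge bounds hold. Extend this placement up to agent $i-1$. The agents $j_1,\dots,j_s$ already have radius $\theta R_i\ge\gamma_i$, which contradicts (12). This proves C3. $\square$

### Proof of Theorem 3

It is NP-hard to distinguish 3-colorable graphs from graphs that are not 4-colorable [18]. Given a graph $H$ with edges $e=1,\dots,M$, we construct an instance that is unsafe in the first case and safe in the second.

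*Construction.* Form a tree $\Gamma$ as follows. Take a path, called the spine, through nodes $t_1,\dots,t_M$, with 24 edges between consecutive ones. Join each $t_e$ to a new node $o_e$, and join $o_e$ to two new leaves labeled by the ends of $e$. Add leaves until every spine node has degree three. All interior nodes of $\Gamma$ now have degree three. Let $|\Gamma|$ be its number of nodes, and put $\epsilon=16^{-|\Gamma|-2}$.

The *wide* agents have funnel 1. To obtain them, take the nodes of $\Gamma$, join adjacent nodes by a new path with 4 edges, and join nodes at distance two by a new path with 7 edges. Then merge leaves with the same label, and merge all $o_e$ into one agent $o$. This agent is active, with $\beta_o=1$.

The *narrow* agents have funnel $1-\epsilon$. Take a new copy of every interior node of $\Gamma$, and let each leaf be represented by its wide agent. For every edge of $\Gamma$, join the representatives of its ends by a new path with 4 edges, whose inner nodes are narrow. The instance has polynomial size.

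A path with $l$ edges of bound $\gamma$ can join two points exactly when their distance is less than $l\gamma$. Call a map $x$ from the nodes of $\Gamma$ to $\mathbb R^2$ a *drawing* if:

- adjacent nodes are less than 4 apart;
- nodes at distance two are less than 7 apart;
- merged nodes have the same image.

By Theorem 1, the instance is safe if and only if, for every drawing $x$, there is a map $y$ that agrees with $x$ on the leaves and has all edge lengths below $4(1-\epsilon)$. The map $y$ need not identify the nodes $o_e$.

*Suppose $H$ is not 4-colorable.* Given a drawing, color each label by a closed quadrant around $x_o$ that contains its image. The two ends $a,b$ of some edge $e$ receive the same color. Then $(x_a-x_o)^T(x_b-x_o)\ge0$, so $\|x_{ab}\|^2<32$. By (1), the three neighbors of $o_e$ have squared radius at most

$$\max_{0\le\mu\le1}\big[8(1-\mu)^2+49\mu(1-\mu)\big]=49^2/164<3.9^2.$$

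Move $o_e$ to the center of their smallest enclosing ball. Its three edges now have *slack*, defined as 4 minus the length, at least $0.1$.

Root $\Gamma$ at $o_e$ and process the other interior nodes from the root downward. Suppose the edge from a node to its parent has slack at least $s\le0.1$. Move the node a fraction $s/8$ of the way to the midpoint of its two children, which have not yet moved. It moves by at most $s/2$, so the parent edge keeps slack $s/2$. Its distance to each child becomes at most

$$4(1-s/8)+3.5\,s/8=4-s/16.$$

At the end, every edge has slack at least $0.1\cdot16^{-|\Gamma|}>4\epsilon$, and no leaf has moved. The instance is safe.

*Suppose $H$ is 3-colorable.* Take a hexagonal lattice with edge length $4\theta$, where $1-\epsilon<\theta<1$. Send all $o_e$ to one lattice point $x_o$. Send the labeled leaves to its three neighbors according to a proper coloring, and send $t_e$ to the neighbor not used by the ends of $e$.

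The three hexagons at $x_o$ are bounded by a 12-cycle through these neighbors. Orient this cycle. A walk along it leads from the image of $t_e$ to that of $t_{e+1}$ in 4, 8 or 12 steps. Every lattice edge lies on cycles of lengths 6 and 10, and

$$24=4+10+10=8+6+10=12+6+6.$$

Inserting two such cycles gives a walk of 24 steps that has the same first and last steps and never reverses a step. Send the spine along these walks, and send the remaining leaves to the unused neighbors.

Since $4\sqrt3<7$, this is a drawing. At each interior node $a$, the three neighbors go to three distinct lattice neighbors, so $\sum_{b\sim a}x_{ab}=0$. If $y$ agrees with $x$ on the leaves, then

$$\sum_{\text{edges }ab}x_{ab}^T(y_{ab}-x_{ab})=\sum_a(y_a-x_a)^T\sum_{b\sim a}x_{ab}=0.$$

All $\|x_{ab}\|$ equal $4\theta$, so some edge has $\|y_{ab}\|\ge4\theta>4(1-\epsilon)$. The instance is unsafe. $\square$

### Proof of Theorem 4

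By Theorem 1, every solution exists on $[t_0,T)$. Put $\tau=T-t$ and $L=\ln(1/\tau)$, and consider $t$ close to $T$, so that $L\ge1$. We first show, by induction over the classes, that every solution satisfies

$$\|v(t)\|\le CL^2, \tag{13}$$

with $C$ depending on the solution.

Use the notation of the proof of Theorem 1, and suppose that $\|w\|\le CL^2$. Since $L^2$ is integrable, $x_{\mathcal S_{k-1}}$ converges to a point of the closure of $\Omega_{k-1}(T)$. Hypothesis b) gives positions $p_i$ satisfying (8), with $p_i=0$ if $k=1$. Thus (9) and (10) hold. By a) and (7), $\|g\|\le CL/\tau$.

Let $V=E+\lambda L^2W+\mu L^4$. Choose $\lambda$ so large that the total coefficient of $\Phi$ is nonpositive, and then $\mu$ so large that $V\ge E/2+L^4$. Using $\dot L=1/\tau$, we get

$$\dot V\le C\frac L\tau(\|\nu\|+L^2)+CL^2(1+\|\nu\|^2)\le C\frac L\tau\sqrt V+CL^2V.$$

Hence $\frac{d}{dt}\sqrt V\le CL/\tau+CL^2\sqrt V$. The function $L^2$ is integrable and $L/\tau$ is the derivative of $L^2/2$. Gronwall's inequality gives $\sqrt V\le CL^2$, which proves (13).

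Consequently $x(t)$ has a limit $x(T)$, and $\|x(t)-x(T)\|\le C\tau L^2$. If $x(T)\in\Omega(T)$, the barrier terms are bounded and the conclusion follows. Otherwise, there is a positive integer $M$ such that, for all $\tau<1/M$,

$$x(t)\in\Omega(t)\setminus(1-M\tau L^2)\Omega(t),\qquad \|v(t)\|\le ML^2. \tag{14}$$

Let $B_M$ be the set of initial states with this property. The states satisfying (14) at time $t$ occupy a volume of at most $C_M\tau L^{2+2nN}$, which tends to zero.

The closed-loop vector field has constant divergence $-n\sum_iK_i$. By Liouville's formula, the flow from $t_0$ to $t$ multiplies volumes by at least $\exp(-nT\sum_iK_i)$. Hence each $B_M$ has measure zero, and so does their union. $\square$

### Proof of Corollary 2

If the extension property is violated at $t=0$, apply Theorem 1 iii). Suppose it holds at $t=0$. Then $\Omega_1(0)$ is bounded, so the active agent lies in $\mathcal C_1$. By translation, only the edge bounds matter.

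Let $\psi$ be the funnel of $\mathcal C_k$. For $j\in\mathcal S_{k-1}$, the ratio

$$\gamma_j(t)/\psi(t)=(\gamma_j(0)/\psi(0))^{1-t/T}$$

is strictly decreasing. Take $t\in(0,T]$ and a placement of $\mathcal S_{k-1}$ that satisfies the edge bounds at time $t$, possibly with equality. After multiplication by $\psi(0)/\psi(t)$, it satisfies them strictly at time 0. Extend it to $\mathcal C_k$ and scale back. All new edges are then shorter than $\psi(t)$.

This gives the extension property on $[0,T)$ and hypothesis b) of Theorem 4. Hypothesis a) follows from the displayed ratio and $e^s-1\ge s$. Finally, $x(T)\in\Omega(T)$ implies $\|x_i(T)\|<\bar\beta+(N-1)\bar\gamma\le r$. This proves i) and iii).

For ii), suppose no agent is wider than its parent. Then each $\mathcal S_k$ is a subtree containing the root, and every other agent can be placed at its nearest ancestor in $\mathcal S_k$. If instead some $i\in\mathcal C_k$ is wider than its parent, the component of $i$ in $\mathcal S_k$ contains no active agent. Then $\Omega_k$ is unbounded and the extension property is violated. $\square$
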